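# A Short Convergence Proof for Distributed Optimization with Arbitrary Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoCoA⁺ framework lets each machine in a cluster apply any solver to a local subproblem, provided the solver reaches a fixed relative accuracy. Ma et al. bounded the number of communication rounds it needs, by one argument for smooth losses and a longer one for Lipschitz losses. We prove both bounds together in about a page, with the original constants, using only textbook facts about convex conjugates. Each round gains at least a fixed convex function of the duality gap, and both bounds follow by integrating the reciprocal of that function. We also show that the printed statements need three corrections. In particular, for non-quadratic regularizers, the primal point attached to the averaged dual iterate can miss the claimed rate.

## 1. Motivation

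When training data are spread over many machines, the cost of optimization is often governed by the number of communication rounds. The main results of Ma, Konečný, Jaggi, Smith, Jordan, Richtárik and Takáč [1, Theorems 4.2 and 4.3] bound this number for CoCoA⁺. A duality gap of $\epsilon$ is reached in $O(\log(1/\epsilon))$ rounds for smooth losses and in $O(1/\epsilon)$ rounds for Lipschitz losses.

Their proof follows the analysis of stochastic dual coordinate ascent (SDCA) [3]. It first derives a one-round estimate with a free step parameter and a remainder term. It then solves one recursion for smooth losses, a second for an initial phase of the Lipschitz case, and a third, by induction on a guessed bound, for the remaining phase. To our knowledge, later proofs of these guarantees keep this plan.

None of the three recursions has to be solved. If an error $x$ drops by at least $\theta\phi(x)$ per round, with $\phi$ increasing, then each round uses up at least $\theta$ of the integral $\int dx/\phi(x)$. Evaluating that integral gives the iteration counts of [1].

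### 1.1 Contributions

*One Proof for Both Theorems.* Two short lemmas yield both results. They cover randomized inexact solvers, all admissible aggregation parameters and all strongly convex regularizers.

*Origin of the Constants.* The two waiting times in the Lipschitz theorem are the contributions of the linear and quadratic pieces of a Huber function to one integral.

*Corrected Statements.* We restore an omitted initial error, fix a summation index, and average the primal iterates along with the dual ones. Section 4.3 shows that the statements are false without these changes.

### 1.2 Outline

Sections 2 and 3 describe the problem and the algorithm. Section 4 states the theorems and compares them with [1]. Section 5 credits the ideas we use. All proofs are in the appendix, where Section A.1 contains the entire convergence argument.

## 2. Background and Problem Formulation

### 2.1 Problem Formulation

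Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $\lambda>0$. The primal objective, to be minimized, and the dual objective, to be maximized, are

$$
P(w)=\frac1n\sum_{i=1}^n\ell_i(x_i^Tw)+\lambda g(w),\qquad D(\alpha)=-f(\alpha)-R(\alpha),
$$

where

$$
f(\alpha)=\lambda g^*\Big(\frac{X\alpha}{\lambda n}\Big),\qquad R(\alpha)=\frac1n\sum_{i=1}^n\ell_i^*(-\alpha_i),
$$

and $*$ denotes the convex conjugate. We call $\alpha$ *feasible* if $R(\alpha)<\infty$, and we put

$$
w(\alpha)=\nabla g^*\Big(\frac{X\alpha}{\lambda n}\Big),\qquad \operatorname{Gap}(\alpha)=P(w(\alpha))-D(\alpha),\qquad D^\star=\sup D .
$$

By the chain rule, $\nabla f(\alpha)=\frac1nX^Tw(\alpha)$.

*Notation.* The indices $1,\dots,n$ are partitioned into sets $\mathcal P_1,\dots,\mathcal P_K$, one per machine. The vector $h_{[k]}$ agrees with $h\in\mathbb R^n$ on $\mathcal P_k$ and is zero elsewhere. Norms are Euclidean, and $[x]_+=\max\{x,0\}$.

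### 2.2 Technical Assumptions

Each $\ell_i:\mathbb R\to\mathbb R$ is convex, and $g:\mathbb R^d\to\mathbb R$ is $1$-strongly convex. We use the following standard facts, all of which [1] also uses. See [16, Theorems 12.2 and 23.5, Corollary 13.3.3] and [17, Theorem 5.26].

- **(F1)** The function $g^*$ is finite and differentiable. If $w=\nabla g^*(v)$, then $g^*(v)=\langle w,v\rangle-g(w)$, and for all $z$,
$$0\le g^*(v+z)-g^*(v)-\langle w,z\rangle\le\tfrac12\|z\|^2 .$$
- **(F2)** For all $a$, we have $\ell_i(a)=\sup_b\{ab-\ell_i^*(b)\}$.
- **(F3)** If $\ell_i$ is $(1/\gamma)$-smooth, then $\ell_i^*$ is $\gamma$-strongly convex. If $\ell_i$ is $L$-Lipschitz, then $\ell_i^*=+\infty$ outside $[-L,L]$.

## 3. The Framework

The method takes a feasible starting point $\alpha^0$ and an aggregation parameter $\nu\in(0,1]$.

> **Algorithm 1 (CoCoA⁺).** For $t=0,1,2,\dots$:
>
> 1. Each machine $k$ computes an approximate maximizer $h^t_{[k]}$ of $\mathcal G_k(\,\cdot\,;\alpha^t)$.
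> 2. Set $\alpha^{t+1}=\alpha^t+\nu h^t$, where $h^t=\sum_kh^t_{[k]}$.

The practical version, Algorithm 2 of [1], produces the same iterates.

### 3.1 The Local Subproblems

The objective on machine $k$ is

$$
\mathcal G_k(h_{[k]};\alpha)=-\frac{f(\alpha)}K-\langle\nabla f(\alpha),h_{[k]}\rangle-\frac{\sigma'}{2\lambda n^2}\|Xh_{[k]}\|^2-\frac1n\sum_{i\in\mathcal P_k}\ell_i^*(-\alpha_i-h_i). \tag{1}
$$

### 3.2 Compatibility of the Subproblems

As in [1], the parameter $\sigma'>0$ must satisfy

$$
\nu\|Xh\|^2\le\sigma'\sum_{k=1}^K\|Xh_{[k]}\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{2}
$$

By the Cauchy–Schwarz inequality, $\sigma'=\nu K$ is always admissible.

## 4. Main Results

### 4.1 Quality of Local Solutions

**Assumption 4.1.** There is $\Theta\in[0,1)$ such that, for all $t$ and $k$, conditionally on the preceding rounds,

$$
\mathbb E\big[\mathcal G_k^\star-\mathcal G_k(h^t_{[k]};\alpha^t)\big]\le\Theta\big[\mathcal G_k^\star-\mathcal G_k(0;\alpha^t)\big],\qquad\text{where }\mathcal G_k^\star=\sup\mathcal G_k(\,\cdot\,;\alpha^t).
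$$

This assumption and condition (2) are in force from now on.

### 4.2 Complexity Bounds

The data enter through

$$
\sigma_k=\max_{h_{[k]}\ne0}\frac{\|Xh_{[k]}\|^2}{\|h_{[k]}\|^2},\qquad\sigma_{\max}=\max_k\sigma_k,\qquad\sigma=\sum_k\sigma_k|\mathcal P_k| .
$$

We write $\theta=\nu(1-\Theta)$ and $e_0=D^\star-D(\alpha^0)$. Iteration counts are nonnegative integers, tolerances are positive, and $\log0=-\infty$.

**Theorem 4.2 (Smooth loss functions).** *Let every $\ell_i$ be $(1/\gamma)$-smooth, and put $\kappa=\lambda\gamma n/(\lambda\gamma n+\sigma_{\max}\sigma')$. Then*

$$
\begin{aligned}
T\ge\frac1{\theta\kappa}\log\frac{e_0}{\epsilon}\quad&\Longrightarrow\quad\mathbb E[D^\star-D(\alpha^T)]\le\epsilon,\\
T\ge\frac1{\theta\kappa}\log\frac{e_0}{\theta\kappa\epsilon}\quad&\Longrightarrow\quad\mathbb E[\operatorname{Gap}(\alpha^T)]\le\epsilon .
\end{aligned}
$$

**Theorem 4.3 (Lipschitz continuous loss functions).** *Let every $\ell_i$ be $L$-Lipschitz, and let $C=4L^2\sigma\sigma'/(\lambda n^2)>0$. Suppose that*

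$$
t_0\ge\frac1\theta\Big[\log\frac{2e_0}C\Big]_+,\qquad T_0\ge t_0+\frac2\theta\Big[\frac{2C}\epsilon-1\Big]_+,\qquad T\ge T_0+\frac1\theta\max\Big\{1,\frac C\epsilon\Big\}. \tag{3}
$$

*Let $\bar\alpha$ and $\bar w$ be the averages of $\alpha^t$ and $w(\alpha^t)$ over $T_0\le t<T$. Then*

$$
\mathbb E[P(\bar w)-D(\bar\alpha)]\ \le\ \frac1{T-T_0}\sum_{t=T_0}^{T-1}\mathbb E[\operatorname{Gap}(\alpha^t)]\ \le\ \epsilon . \tag{4}
$$

*If $\operatorname{Gap}$ is convex, as it is for quadratic $g$, then also $\mathbb E[\operatorname{Gap}(\bar\alpha)]\le\epsilon$.*

### 4.3 Discussion and Interpretations of Convergence Results

*Relation to the Printed Statements.* Expanding $\theta$, $\kappa$ and $C$ gives the constants of [1]. The corollaries there on adding and averaging are the cases $(\nu,\sigma')=(1,K)$ and $(1/K,1)$. Our statements differ in three places.

1. Theorem 4.2 of [1] has $1$ in place of $e_0$, and its proof tacitly uses $e_0\le1$. Under that condition our statement implies the printed one. The condition is necessary, since the printed statement with $\epsilon=1$ and $T=0$ asserts it.

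2. The average printed in Theorem 4.3 of [1] omits the term $t=T_0$ but still divides by $T-T_0$. For $T=T_0+1$ it would be the zero vector, whatever the problem. We use the average that appears in the proof in [1].

3. That theorem asserts $\mathbb E[\operatorname{Gap}(\bar\alpha)]\le\epsilon$ for every $g$. Its proof applies Jensen's inequality to $\operatorname{Gap}$, which need not be convex when $w(\cdot)$ is nonlinear. Our theorem includes the assertion whenever $\operatorname{Gap}$ is convex. For general $g$, (4) gives the same guarantee for the pair $(\bar w,\bar\alpha)$, and for an iterate drawn uniformly from the averaging window.

The third assertion is in fact false for general $g$, even up to a constant factor.

**Proposition 4.4.** *For every integer $q\ge128$ there is an instance with $n=d=2$, $C=4$ and one machine running an exact solver, together with $t_0,T_0,T$ satisfying (3) for $\epsilon=4/q^2$, such that*

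$$\operatorname{Gap}(\bar\alpha)>\frac q{128}\,\epsilon .$$

*The same holds for the average as printed in [1].*

The proofs of the theorems do not depend on this proposition.

*What Has Been Simplified.* The table compares the two arguments.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Link subproblems to the gap | Choose subgradients, expand the gap by coordinates, match terms, carry a remainder | One concave function has value $D(\alpha)$ at $\alpha$ and supremum $P(w(\alpha))$ |
| Smooth rate | A first recursion | The integral of $1/\phi$ |
| Lipschitz case, up to $t_0$ | A second recursion, summed as a geometric series | The part of the integral above $C$ |
| Lipschitz case, $t_0$ to $T_0$ | A guessed bound, verified by induction with a time-dependent step and the AM–GM inequality | The part of the integral below $C$ |
| Pass from dual error to gap | A separate argument for each theorem | One inequality for both |

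## 5. Discussion and Related Work

*Dual Coordinate Ascent and CoCoA.* The closest work is [1] and its conference predecessor [2]. Their proof scheme comes from Shalev-Shwartz and Zhang [3, 4] and is reused in [5, 6]. From it we keep the lower bound on $D$ by the subproblems, the device of testing the subproblems along a segment, the step $\kappa$ in the smooth case, and telescoping over the final window. The identification of $\bar w$ with $w(\bar\alpha)$ for general $g$ already occurs in [4].

*Conditional Gradient Methods.* The largest gain of the linearized problem is known to equal the Fenchel duality gap; see Bach [7] and Lacoste-Julien et al. [8]. The Huber function is the usual progress bound for a Frank–Wolfe step with line search. Peña [9] obtains both linear and sublinear gap rates for that method from a growth condition.

*Drift Analysis.* Bounding a running time by the integral of reciprocal progress is the idea behind the variable drift theorem of Mitavskiy, Rowe and Cannings and of Johannsen; see Lengler [10, Theorem 3]. The first half of Lemma A.2 is its deterministic form. For quadratic $\phi$ it amounts to the familiar substitution $1/e_t$. We claim none of these ingredients as new. Our contribution is to combine them into one argument for both theorems that loses nothing in the constants.

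*Other Analyses of Inexact and Distributed Methods.* Several later analyses prove different statements. Dünner et al. [11] convert objective rates into gap rates for any algorithm, but for Lipschitz losses their conversion turns an $O(1/t)$ rate into $O(1/\epsilon^2)$ rounds. Lee and Wright [12] use the same relative accuracy condition and, for convex problems, bound the objective error. Lee and Chang [13] prove linear rates under additional structure, and Ma et al. [14] analyze an accelerated algorithm. Wu and Wang [15] relate ridge-regularized CoCoA with $\nu=1$ to proximal ADMM; their inexact bound assumes summable errors in place of Assumption 4.1.

## 6. Conclusion

Both complexity bounds for CoCoA⁺ follow from one progress inequality and one integral. The class of losses only determines the integrand. For non-quadratic regularizers, the Lipschitz guarantee holds for the averaged primal iterate and can fail for the primal image of the averaged dual iterate.

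## References

[1] C. Ma, J. Konečný, M. Jaggi, V. Smith, M. I. Jordan, P. Richtárik and M. Takáč, *Distributed optimization with arbitrary local solvers*, arXiv:1512.04039.

[2] C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik and M. Takáč, *Adding vs. averaging in distributed primal-dual optimization*, arXiv:1502.03508.

[3] S. Shalev-Shwartz and T. Zhang, *Stochastic dual coordinate ascent methods for regularized loss minimization*, arXiv:1209.1873.

[4] S. Shalev-Shwartz and T. Zhang, *Proximal stochastic dual coordinate ascent*, arXiv:1211.2717.

[5] V. Smith, S. Forte, C. Ma, M. Takáč, M. I. Jordan and M. Jaggi, *CoCoA: A general framework for communication-efficient distributed optimization*, arXiv:1611.02189.

[6] J. Konečný, *Stochastic, distributed and federated optimization for machine learning*, arXiv:1707.01155.

[7] F. Bach, *Duality between subgradient and conditional gradient methods*, arXiv:1211.6302.

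[8] S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher, *Block-coordinate Frank-Wolfe optimization for structural SVMs*, arXiv:1207.4747.

[9] J. Peña, *Affine invariant convergence rates of the conditional gradient method*, arXiv:2112.06727.

[10] J. Lengler, *Drift analysis*, arXiv:1712.00964.

[11] C. Dünner, S. Forte, M. Takáč and M. Jaggi, *Primal-dual rates and certificates*, arXiv:1602.05205.

[12] C.-p. Lee and S. J. Wright, *Inexact successive quadratic approximation for regularized optimization*, arXiv:1803.01298.

[13] C.-p. Lee and K.-W. Chang, *Distributed block-diagonal approximation methods for regularized empirical risk minimization*, arXiv:1709.03043.

[14] C. Ma, M. Jaggi, F. E. Curtis, N. Srebro and M. Takáč, *An accelerated communication-efficient primal-dual optimization framework for structured machine learning*, arXiv:1711.05305.

[15] R. Wu and A. Wang, *On the relationship between CoCoA and ADMM for distributed empirical risk minimization*, arXiv:2502.00470.

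[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

## Appendix A. Proofs

### A.1 Proofs of Theorems 4.2 and 4.3

Put $e_t=\mathbb E[D^\star-D(\alpha^t)]$ and $\Gamma_t=\mathbb E[\operatorname{Gap}(\alpha^t)]$. For $x\ge0$, let $\phi(x)=\kappa x$ in the smooth case. In the Lipschitz case, let

$$
\phi(x)=\max_{0\le s\le1}\Big(sx-\frac C2s^2\Big)=\begin{cases}x^2/(2C),&x\le C,\\ x-C/2,&x\ge C.\end{cases}
$$

In both cases $\phi$ is convex and strictly increasing, with $\phi(0)=0$.

**Lemma A.1.** *For every $t$, we have $0\le e_t\le\Gamma_t$ and $e_t-e_{t+1}\ge\theta\phi(\Gamma_t)$.*

*Proof.* Condition on the preceding rounds, with $\alpha=\alpha^t$ feasible, and write $w=w(\alpha)$. Let $\Psi$ be the dual objective with $f$ replaced by its tangent at $\alpha$. By the equality in (F1),

$$
\begin{aligned}
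\Psi(u)&:=-f(\alpha)-\langle\nabla f(\alpha),u-\alpha\rangle-R(u)\\
&\phantom{:}=\lambda g(w)+\frac1n\sum_i\big(-u_i\,x_i^Tw-\ell_i^*(-u_i)\big).
\end{aligned}
$$

The first form gives $\Psi(\alpha)=D(\alpha)$, and $D\le\Psi$ because $f$ is convex. The second gives $\sup\Psi=P(w)$, by (F2). Hence

$$
0\le D^\star-D(\alpha)\le\sup\Psi-\Psi(\alpha)=\operatorname{Gap}(\alpha). \tag{5}
$$

By (1), the total local gain $\sum_k[\mathcal G_k(h_{[k]};\alpha)-\mathcal G_k(0;\alpha)]$ equals

$$
M(h):=\Psi(\alpha+h)-\Psi(\alpha)-Q(h),\qquad\text{where }Q(h):=\frac{\sigma'}{2\lambda n^2}\sum_k\|Xh_{[k]}\|^2 .
$$

The blocks vary independently, so summing Assumption 4.1 over $k$ gives $\mathbb E[M(h^t)]\ge(1-\Theta)\sup M$. The upper bound in (F1), followed by concavity of $\Psi$ and (2), gives

$$
D(\alpha+\nu h)-D(\alpha)\ \ge\ \Psi(\alpha+\nu h)-\Psi(\alpha)-\frac{\nu^2\|Xh\|^2}{2\lambda n^2}\ \ge\ \nu M(h).
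$$

Therefore

$$
\mathbb E[D(\alpha^{t+1})]-D(\alpha)\ge\theta\sup M. \tag{6}
$$

We claim that $\sup M\ge\phi(\operatorname{Gap}(\alpha))$. By (F3), $\Psi$ is $(\gamma/n)$-strongly concave, where we set $\gamma=0$ in the Lipschitz case. So for feasible $u$ and $s\in[0,1]$,

$$
M\big(s(u-\alpha)\big)\ge s\big(\Psi(u)-\Psi(\alpha)\big)+\frac{\gamma s(1-s)}{2n}\|u-\alpha\|^2-s^2Q(u-\alpha).
$$

- In the smooth case, $Q(u-\alpha)\le\frac{\sigma'\sigma_{\max}}{2\lambda n^2}\|u-\alpha\|^2$. Take $s=\kappa$, which solves $\lambda\gamma n(1-s)=s\sigma'\sigma_{\max}$. The last two terms then have a nonnegative sum.
- In the Lipschitz case, $|u_i-\alpha_i|\le2L$ by (F3). Thus $Q(u-\alpha)\le\frac{\sigma'}{2\lambda n^2}\sum_k4L^2\sigma_k|\mathcal P_k|=C/2$.

Taking the supremum over $u$, and in the second case over $s$, proves the claim by (5).

Since $\sup M\ge0$ and $D\le D^\star<\infty$, (6) also shows that the iterates remain feasible almost surely and that each $e_t$ is finite. Now take full expectations in (5) and (6), and apply Jensen's inequality to $\phi$. ∎

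**Lemma A.2.** *Let $\delta>0$, and suppose that*

$$
\theta t\ \ge\ I(\delta):=\int_\delta^{e_0}\frac{dx}{\phi(x)},
$$

*where $I(\delta)=0$ if $e_0\le\delta$. Then $e_t\le\delta$. If also $\delta\le\theta N\phi(\epsilon)$ for an integer $N\ge1$, then $\frac1N\sum_{j=t}^{t+N-1}\Gamma_j\le\epsilon$.*

*Proof.* Lemma A.1 gives $e_j-e_{j+1}\ge\theta\phi(e_j)\ge0$. If $e_t>\delta$, then, since $\phi$ is increasing,

$$
I(\delta)>\sum_{j<t}\int_{e_{j+1}}^{e_j}\frac{dx}{\phi(x)}\ge\sum_{j<t}\frac{e_j-e_{j+1}}{\phi(e_j)}\ge\theta t,
$$

a contradiction. For the second claim, convexity of $\phi$ and Lemma A.1 give

$$
\phi\Big(\frac1N\sum_{j=t}^{t+N-1}\Gamma_j\Big)\le\frac{e_t-e_{t+N}}{\theta N}\le\frac\delta{\theta N}\le\phi(\epsilon),
$$

and $\phi$ is strictly increasing. ∎

#### A.1.1 Proof of Theorem 4.3

Take $\delta=\epsilon/2$ and $N=T-T_0$. Splitting the integral at $C$ and using (3), we get

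$$
I(\delta)\le\int_{\min\{\delta,C\}}^{C}\frac{2C}{x^2}\,dx+\int_C^{\max\{e_0,C\}}\frac{dx}{x-C/2}\le2\Big[\frac{2C}\epsilon-1\Big]_++\Big[\log\frac{2e_0}C\Big]_+\le\theta T_0 .
$$

Also by (3), the number $s=1/(\theta N)$ is at most $\min\{1,\epsilon/C\}$. The definition of $\phi$ then gives $\theta N\phi(\epsilon)\ge\epsilon-Cs/2\ge\delta$. Lemma A.2 with $t=T_0$ proves the second inequality in (4).

The first inequality in (4) is convexity of $P$ and $-D$. The last assertion follows in the same way from convexity of $\operatorname{Gap}$. For quadratic $g$ this convexity holds because $w(\cdot)$ is affine. ∎

#### A.1.2 Proof of Theorem 4.2

Here $I(\delta)=\frac1\kappa[\log(e_0/\delta)]_+$. Apply Lemma A.2 with $t=T$. The choice $\delta=\epsilon$ gives the first claim, and the choice $\delta=\theta\kappa\epsilon$, $N=1$ gives the second. ∎

### A.2 Proof of Proposition 4.4

We make the iterates travel around a corner of a polygon, just outside it, so that their average falls inside.

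*The instance.* Put $m=4q^2$, $\eta=1/(16q^3)$ and

$$
a=\eta(2q,0),\qquad b=\eta(q,-1),\qquad y=\eta(2q,q^2-1).
$$

Let $S=[-1,1]^2$ and $Z=\{z\in S: z_2\le0,\ z_1+qz_2\le0\}$, and let $\Pi$ be the projection onto $Z$. Take $X$ to be the $2\times2$ identity, $\lambda=\frac12$, $K=\nu=\sigma'=1$, $\Theta=0$, and

$$
\ell_i(r)=|r-y_i|,\qquad g(w)=\tfrac12\|w\|^2+\max_{z\in Z}\langle z,w\rangle .
$$

Then $L=\theta=1$, $\sigma=2$, $C=4$ and $g^*=\frac12\operatorname{dist}(\cdot,Z)^2$. The feasible set is $S$, and on it

$$
w(\alpha)=\alpha-\Pi(\alpha),\qquad D(\alpha)=\tfrac12\langle y,\alpha\rangle-\tfrac14\operatorname{dist}(\alpha,Z)^2 .
$$

Subproblem (1) maximizes $\frac12\langle y-w(\alpha),h\rangle-\frac14\|h\|^2$ subject to $\alpha+h\in S$. So $\alpha^{t+1}=\Pi(\alpha^t)+y$ whenever this point lies in $S$.

*The iterates.* For $-2m\le j\le m+1$, let $p_j=ja$ if $j\le0$ and $p_j=jb$ if $j\ge0$. These points lie in $Z\cap[-1,\frac12]^2$, and $y\in[0,\frac12]^2$, so $p_j+y\in S$.

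- For $j<0$, the point $p_{j+1}$ lies on the edge $z_2=0$, and $p_j+y-p_{j+1}=\eta(0,q^2-1)$ is an outer normal to that edge.
- For $0\le j\le m$, the point $p_{j+1}$ lies on the edge $z_1+qz_2=0$, and $p_j+y-p_{j+1}=\eta q(1,q)$ is an outer normal to that edge.

Hence $\Pi(p_j+y)=p_{j+1}$. Starting from $\alpha^0=p_{-2m}+y$, we obtain $\alpha^t=p_{t-2m}+y$ for $0\le t\le3m+1$.

*The average.* Since $\operatorname{dist}(\alpha^0,Z)\le\|y\|$, we have $e_0\le y_1+y_2+\frac14\|y\|^2<C/2$. Thus $t_0=0$, $T_0=m$ and $T=3m+1$ satisfy (3) for $\epsilon=4/q^2$. With $c=m(m+1)/(4m+2)>q^2$,

$$
\bar\alpha=y+c(b-a)=\eta\big((2-c)q,\ q^2-1-c\big).
$$

This point lies in $S$ and has negative coordinates. So $\bar\alpha\in Z$, $w(\bar\alpha)=0$ and $D(\bar\alpha)\le0$. It follows that

$$
\operatorname{Gap}(\bar\alpha)\ge P(0)=\frac{y_1+y_2}2>\frac1{32q}=\frac q{128}\,\epsilon .
$$

The average printed in [1] is $\bar\alpha-\alpha^m/(2m+1)$. It lies in $S$, being a convex combination of iterates and the origin. Its first coordinate exceeds that of $\bar\alpha$ by less than $\eta q$, and its second is smaller than that of $\bar\alpha$. Both are therefore negative, and the same bound applies. ∎
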